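# Learning Edge Directions Provably Turns Diffusion into Maximum Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on an undirected graph is a diffusion, and the signal it delivers decays rapidly with distance. Pahng and Hormoz proposed to replace diffusion by flow by learning a continuous, or fuzzy, direction for each edge. The resulting optimization problem is deep, sparse and nonconvex. We prove that for linear propagation it has the intended outcome on every graph. Give each fuzzy edge a learnable angle and modulus, and maximize the Gaussian mutual information between a set of senders and a set of receivers. At every signal-to-noise ratio, every local maximum is a flow that splits into node-disjoint lossless channels. In the low-noise limit every local maximum is global, and the number of channels equals the minimum cut. If directions are shared across layers and propagation is damped, every edge that carries signal becomes strictly one-way. If they are learned layer by layer, perturbed gradient ascent started near the undirected graph approaches the max-flow bound in polynomially many steps. Layer-wise learning from one side of a bipartite graph does not need the modulus. On general graphs, removing it makes the problem NP-hard.

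## 1 Introduction

Graph Neural Networks (GNNs) move information one edge at a time. On an undirected graph each layer averages over neighbors, so a distant feature arrives weakened and mixed with many others. This limits GNNs on long-range tasks, and it is usually addressed by rewiring the graph (Alon & Yahav, 2021; Topping et al., 2022).

The Continuous Edge Direction (CoED) GNN of Pahng & Hormoz (2025) takes a different route. It keeps the graph, attaches a differentiable direction to each edge, and trains these directions on many feature realizations. Its premise is that gradient-based training will organize the edges into long-range flows. The evidence for this premise is experimental.

There are reasons for doubt. When the depth is comparable to the distance, the initial signal is exponentially small. Different signals compete for the same nodes, so a good route for one can block the others. Linear networks with just two sparse layers can already have spurious minima, and fitting them is NP-hard (Lin et al., 2020; Le et al., 2021).

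We show that the premise is correct when the objective is the amount of information transmitted. The reason lies in CoED's normalization by the square roots of the in- and out-degrees. With this normalization, a vanishing gradient forces Kirchhoff's conservation law on the edges that carry signal. If the resulting flow mixes two independent signals, then changing how one node splits its outflow gives a direction of positive curvature. Training can therefore stop only when the signals have separated. Our contributions are as follows.

- We prove that every local maximum of the transmitted information consists of node-disjoint channels, on every graph and for both layer-wise and shared directions. In the low-noise limit these channels form a maximum flow (Theorem 1).
- For layer-wise directions, we prove a quantitative form of this statement with polynomial constants (Theorem 2). We deduce global convergence of a gradient method in polynomially many steps, with no overparameterization and no assumption on the graph or the depth (Theorem 3).
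- We identify a class of graphs on which angles alone suffice, and show that in general each edge also needs a learnable modulus (Proposition 4).

## 2 Preliminaries

Let $\mathcal G$ be an undirected graph with $N$ nodes. CoED gives each edge an angle $\theta_{ij}\in[0,\pi/2]$, with $\theta_{ji}=\pi/2-\theta_{ij}$. The corresponding entry of its fuzzy Laplacian is $e^{\mathrm i\theta_{ij}}$. We also allow this entry a modulus $r_{ij}=r_{ji}\ge0$, so that the message from $j$ to $i$ has weight
$$A_{ij}=r_{ij}\cos\theta_{ij}.$$
Thus $(A_{ij},A_{ji})$ is an arbitrary pair of nonnegative numbers. Following Rossi et al. (2024), CoED propagates features with
$$P=D_{\rm in}^{-1/2}AD_{\rm out}^{-1/2},\qquad D_{\rm in}=\operatorname{diag}(A\mathbf 1),\quad D_{\rm out}=\operatorname{diag}(A^\top\mathbf 1),$$
where $P_{ij}=0$ whenever $A_{ij}=0$.

To isolate the effect of the directions, we study linear propagation of one scalar feature along incoming messages. At width $d$, with orthogonal weight matrices, each singular value below is repeated $d$ times.

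We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Formulation of Direction Learning as a Flow Problem

### 3.1 Transmission through fuzzy edges

A *network* is a finite directed graph with two disjoint sets of nodes. The *senders* $S$ have no incoming arcs, and the *receivers* $R$ have no outgoing arcs. Let $n$ be the number of nodes plus the number of arcs. Each arc $e=(u,v)$, from $u$ to $v$, has a weight $A_e\ge0$. In terms of the weighted degrees, set
$$a_e=A_e/d^{\rm in}_v,\qquad b_e=A_e/d^{\rm out}_u,\qquad P_e=\sqrt{a_eb_e},$$
all three being zero if $A_e=0$. For a damping factor $z\in(0,1]$, the *transmission matrix* $T\in\mathbb R^{R\times S}$ is the sum over walks
$$T_{ts}=\sum_{\omega:\,s\to t}z^{|\omega|}P(\omega),\qquad P(\omega)=\prod_{e\in\omega}P_e .$$
This covers two ways of learning directions.

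**Layer-wise directions.** Take copies $0,\dots,L$ of the node set of $\mathcal G$, and join consecutive copies along both directions of each edge. Learnable self-loops may be included. Put $S$ in copy $0$ and $R$ in copy $L$, and let $z=1$. The network is acyclic, and $T$ is the $R\times S$ block of $P^{(L)}\cdots P^{(1)}$.

**Shared directions.** Take $\mathcal G$ itself, without the arcs entering $S$ or leaving $R$. Then $T$ is the steady-state response of $F^{(l)}=zPF^{(l-1)}+F^{(0)}$ to an input $F^{(0)}$ supported on $S$.

Let $\kappa$ be the largest number of node-disjoint paths from $S$ to $R$, and assume $\kappa\ge1$. By Menger's theorem, $\kappa$ is also the size of a smallest set of nodes meeting all such paths. Appendix A shows that the singular values of $T$ satisfy
$$1\ge\sigma_1\ge\sigma_2\ge\cdots,\qquad \sigma_i=0\ \text{ for } i>\kappa. \tag{1}$$
For $z=1$, unit weights on $\kappa$ disjoint paths and zero weights elsewhere give $\sigma_1=\dots=\sigma_\kappa=1$.

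The cut bound is not specific to CoED. Consider any differentiable message-passing GNN of depth $L$ and width $d$. Its sender-to-receiver Jacobian has rank at most $d\kappa$, with $\kappa$ computed in the layer-wise network with self-loops. If its layers are nonexpansive, the best possible outcome is therefore $d\kappa$ singular values equal to one.

Diffusion can be far from this bound. If all layers use the same symmetric weights and $S$ and $R$ are at distance $D$ in $\mathcal G$, the argument of Carne (1985) gives $\|T\|\le2e^{-D^2/2L}$.

### 3.2 The information objective

Suppose the sender features $x$ are standard Gaussian across the ensemble of realizations. The receivers observe $Tx$ plus independent Gaussian noise of variance $1/\beta$. The mutual information is
$$\Phi_\beta=\tfrac12\log\det(I+\beta TT^\top).$$
Up to a constant, $-\Phi_\beta$ is also the expected negative log-likelihood of the best linear Gaussian readout of $x$. The low-noise limit is
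$$\Phi_\infty=\lim_{\beta\to\infty}\Big(\Phi_\beta-\frac\kappa2\log\beta\Big)=\sum_{i\le\kappa}\log\sigma_i\ \le\ 0 .$$
We differentiate with respect to the logarithms $w_e=\log A_e$ of the positive weights, and measure stationarity by
$$\nu=\|\nabla\Phi_\beta\|_1+\max\{0,\lambda_{\max}(\nabla^2\Phi_\beta)\}.$$
At a local maximum with finite value, $\nu=0$.

### 3.3 Local maxima are flows

Consider a connected component, ignoring orientation, of the arcs with positive weight. We call it a *channel* if it carries a flow $q$ of total value one from $S$ to $R$ with the following two properties. Here $q_v$ denotes the flow through node $v$.

- On each of its arcs $e=(u,v)$ we have $q_e>0$ and $P_e=q_e/\sqrt{q_uq_v}$.
- Its block of $T$ is $\sigma yx^\top$, where $x_s=\sqrt{q_s}$ and $y_t=\sqrt{q_t}$.

We call $\sigma$ the *gain* of the channel. Distinct channels share no node.

**Theorem 1.** *Let the network be arbitrary and let $0<\beta\le\infty$. At every local maximum of $\Phi_\beta$ with finite value, and more generally whenever $\nu=0$, every component with a nonzero block of $T$ is a channel. Moreover:*

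1. *If $z=1$, every channel has gain one.*
2. *If $z<1$, all sender-to-receiver walks in a channel have the same length $\ell$, and its gain is $z^\ell$. The channel has no directed cycle, so each of its edges is used in only one direction.*
3. *If $\beta=\infty$, there are exactly $\kappa$ channels. For $z=1$ the point is then a global maximum of $\Phi_\infty$, and of $\Phi_{\beta'}$ for every finite $\beta'$.*

The proof is in Appendices B and C. Part 2 shows that, with shared directions and any damping, intermediate angles disappear from the transmitting part of the graph. Each signal then arrives all at once, after $\ell<N$ layers.

### 3.4 Training from the undirected graph

A landscape without spurious maxima can still have exponentially flat plateaus. The next theorem excludes them for $\Phi_\infty$.

**Theorem 2.** *For an acyclic network with $z=1$ and $0<\beta<\infty$,*
$$\sum_i\frac{\beta\sigma_i^2}{1+\beta\sigma_i^2}\,(1-\sigma_i^2)\ \le\ 100\,n^3\sqrt{1+1/\beta}\ \nu^{1/4}.$$
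*For $\beta=\infty$, wherever $\Phi_\infty$ is finite,*
$$\sum_{i\le\kappa}(1-\sigma_i^2)\ \le\ 100\,n^3\,\nu^{1/4}.$$

We train all weights by perturbed gradient ascent on $\Phi_\infty$. In the layer-wise model, $w=0$ is the undirected graph. One *round* consists of three steps.

1. Draw a uniform unit vector $\xi$ and a uniform $s\in[-\frac14,\frac14]$, and set $w_0=w+s\xi$.
2. Iterate $w_{k+1}=w_k+\eta\nabla\Phi_\infty(w_k)$ for $k_{\max}$ steps, stopping early if $\Phi_\infty=-\infty$.
3. Replace $w$ by the best of $w,w_0,w_1,\dots$.

**Theorem 3.** *Let the network be acyclic, let $z=1$, and let $\varepsilon,\delta\in(0,1)$. Start from a uniform point of the ball of radius $(\delta/24n)^2$ around $w=0$. There are choices of $1/\eta$, $k_{\max}$ and the number of rounds, polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$ and otherwise independent of the network, such that with probability at least $1-\delta$ the final weights satisfy*
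$$\sigma_1^2\sigma_2^2\cdots\sigma_\kappa^2\ \ge\ 1-\varepsilon .$$

We prove this in Appendix D. Standard saddle-escape theorems do not apply directly, because $\Phi_\infty$ has logarithmic singularities. Briefly, near any point either its derivatives are polynomially bounded, or the random perturbation alone has a reasonable chance of making substantial progress.

## 4 Related Work

The loss of long-range signal in GNNs has been explained through bottlenecks (Alon & Yahav, 2021), curvature (Topping et al., 2022), information contraction (Banerjee et al., 2022) and commute times (Di Giovanni et al., 2023). These works bound what a given propagation rule can transmit. Rossi et al. (2024) and Pahng & Hormoz (2025) analyze directed GNNs through Weisfeiler–Leman tests. Our results concern what training the directions produces.

Dense linear networks have no spurious minima for the squared loss (Baldi & Hornik, 1989; Kawaguchi, 2016). When all layers are sparse, Lin et al. (2020) exclude spurious valleys for scalar outputs and construct them for vector outputs. Le et al. (2021) prove NP-hardness for two factors with fixed supports, and identify special supports that are tractable. We use a different objective, and allow every support, depth and output dimension.

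Maximizing transmitted information goes back to Linsker (1988). Wadayama (2026) and Wadayama & Na (2026) develop gradient-based numerical methods for it on acyclic networks. The link between minors of path matrices and disjoint paths is classical (Lindström, 1973; Talaska, 2012). Related rank arguments underlie random network coding (Ho et al., 2006) and the local search of Geelen (1999). They yield maximal rank, whereas our conclusion is that all $\kappa$ singular values approach one. Physarum dynamics is an earlier example of adaptive edge weights that provably solve a flow problem (Bonifaci et al., 2012).

Our proofs use several standard devices. The rescaling in Lemma B.3 is a Doob transform, and Lemma B.4 estimates a Hellinger affinity. The last case in Appendix D follows the saddle-escape analysis of Ge et al. (2015) and Jin et al. (2017).

## 5 Examples

### 5.1 The role of the modulus

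The original CoED model has $r_{ij}=1$, so an edge can be turned but never switched off.

**Proposition 4.** *Consider layer-wise directions with $r_{ij}=1$ and no self-loops.*

*(a) If $\mathcal G$ is bipartite and the senders lie on one side, Theorems 1–3 hold with the angles as the only parameters.*

*(b) On general graphs, maximizing the number of singular values equal to one is NP-hard, already for one layer.*

**Proof.** (a) The signal alternates between the two sides. The part of the layered network that it can visit uses exactly one direction of each edge per layer, and is disjoint from the rest. Its weights $\cos\theta_{ij}$ range independently over $[0,1]$. Multiplying all weights by a constant does not change $T$. A local maximum over this cube is therefore a local maximum over all nonnegative weights. Likewise, any $w$ is realized by $\cos\theta_e=e^{w_e}/\max_{e'}e^{w_{e'}}$.

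(b) Given a graph $\mathcal H$, make each node $s$ a sender and attach to it a pendant receiver $s'$. Then $T$ is diagonal, with entries $\sqrt{A_{s's}/d^{\rm out}_s}$. An entry equals one exactly when $A_{s's}>0$ and $s$ sends nothing within $\mathcal H$. Every edge has positive weight in some direction, so these senders form an independent set. Conversely, any independent set can be obtained by directing its edges in $\mathcal H$ toward it. The optimum is the independence number of $\mathcal H$. ∎

Part (a) includes square lattices, hypercubes and trees.

### 5.2 The role of low noise

Part 3 of Theorem 1 fails for finite $\beta$. Take one layer on the path $s_1t_1s_2t_2s_3t_3$, where $\kappa=3$. Put weights near one on $s_2t_1$ and $s_3t_2$, and small weights $\epsilon_i\ge0$ on $s_it_i$.

Then $\sum_i\sigma_i^2=\sum_ea_eb_e\le2-\epsilon_2$. Deleting the entry $s_2t_2$ leaves a matrix of rank two, so $\sigma_3\le2\epsilon_2$. Hence
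$$\Phi_\beta\le\log(1+\beta)-\frac{\beta\epsilon_2}{2(1+\beta)}+2\beta\epsilon_2^2,$$
and $\epsilon_1=\epsilon_2=\epsilon_3=0$ is a local maximum with only two channels.

## 6 Conclusion

Training fuzzy edges to transmit information turns diffusion into flow on every graph, and at low noise the flow is maximum. With layer-wise directions, a gradient method finds it in polynomially many steps.

These results concern linear propagation and an objective that does not prescribe which receiver gets which signal. They do not cover nonlinear training on arbitrary node targets. Theorem 3 counts exact function and gradient evaluations, and its exponents are far too large to be practical. For shared directions we have determined the form of the local maxima, but have not proved a convergence rate.

## A Mathematical Properties of the Transmission Matrix

In Appendices A–C we delete all arcs of weight zero. Call a node *live* if it is a sender or can be reached from one. Call an arc *live* if its tail is live.

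**Convergence.** By Cauchy–Schwarz, $\sum_{e=(u,v)}\sqrt{a_eb_e}\,x_uy_v\le|x||y|$, so $\|P\|\le1$. Let $P_0$ be the restriction of $P$ to the live nodes.

Suppose $P_0$ had spectral radius one. Perron–Frobenius would give a nonzero $x\ge0$ with $P_0x=x$. Since $\|P_0\|\le1$, also $P_0^\top x=x$. Positivity of $x$ would then propagate backward along arcs to a sender $s$, contradicting $(P_0x)_s=0$.

Thus $G=\sum_l(zP_0)^l$ converges. The matrix $T$ is its $R\times S$ block, with zero rows for receivers that are not live.

**Norm.** For $x$ supported on $S$, the vector $f=Gx$ satisfies $f=x+zP_0f$. The two summands have disjoint supports, and receivers send nothing. Hence $|f|^2\le|x|^2+|f|^2-|Tx|^2$, which gives $\|T\|\le1$.

**Rank.** Split each walk at its first visit to a minimum node cut. This factors $T$ through $\mathbb R^\kappa$, whatever the values of the $P_e$, and proves (1). The same splitting applied to the chain rule gives the Jacobian bound of Section 3.1.

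## B Consequences of Approximate Stationarity

Assume $\nu<1$, write $\Phi=\Phi_\beta$, and let $\beta$ be finite until the end of this appendix. Put
$$X=\sqrt\beta\,T,\quad Q=(I+XX^\top)^{-1},\quad Q'=(I+X^\top X)^{-1},\quad U=XQ'^{1/2},\quad K=UU^\top=I-Q.$$
Let $U_t$ and $T_t$ denote the rows of $U$ and $T$, written as columns. Then $|U_t|\le1$ and
$$T_t=BU_t,\qquad B=(\beta^{-1}I+T^\top T)^{1/2}. \tag{2}$$

The *backward walk* moves from a node to the tail of an incoming arc $e$, chosen with probability $a_e$. It stops at a sender or at a node that is not live. Its expected length is finite from every starting node.

Fix $\Gamma\ge n$ that bounds these expected lengths and $\|G\|$. For an acyclic network we may take $\Gamma=n$.

### B.1 The gradient defines a current

Regard the $P_e$ as independent variables, and define the *current* $p_e=P_e\,\partial\Phi/\partial P_e$. It may have either sign, and it vanishes on arcs that lie on no walk from $S$ to $R$. Let $p^{\rm in}_v$ and $p^{\rm out}_v$ be its sums over the arcs entering and leaving $v$.

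For $v\notin S\cup R$, multiplying the incoming $P_e$ by a constant and dividing the outgoing ones by the same constant leaves $T$ unchanged. Hence $p_v^{\rm in}=p_v^{\rm out}$. Scaling the arcs into a receiver $t$ scales row $t$ of $T$, so
$$p_t:=p^{\rm in}_t=K_{tt}=|U_t|^2 .$$

**Lemma B.1.** *For every arc $e=(u,v)$, both $|p_e-b_ep_u^{\rm out}|$ and $|p_e-a_ep_v^{\rm in}|$ are at most $3\nu$.*

**Proof.** Let $g=\nabla\Phi$ and $j_e=b_ep_u^{\rm out}-a_ep_v^{\rm in}$. Since $\log P_e=w_e-\frac12\log d_u^{\rm out}-\frac12\log d_v^{\rm in}$, the chain rule gives
$$g_e=p_e-b_ep_u^{\rm out}+\tfrac12j_e=p_e-a_ep_v^{\rm in}-\tfrac12j_e. \tag{3}$$
Thus $\sum j_e=2\sum g_e$ over the arcs leaving any node, and $\sum j_e=-2\sum g_e$ over the arcs entering any node.

Write $j_e=A_e(\alpha_u-\alpha'_v)$, where $\alpha_u=p_u^{\rm out}/d_u^{\rm out}$ and $\alpha'_v=p_v^{\rm in}/d_v^{\rm in}$. For every threshold $c$,
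$$\sum_{e=(u,v)}j_e\big(1_{\alpha_u\ge c}-1_{\alpha'_v\ge c}\big)=2\sum_{e=(u,v)}g_e\big(1_{\alpha_u\ge c}+1_{\alpha'_v\ge c}\big)\le4\nu .$$
Every term on the left is nonnegative. For $c=\max(\alpha_u,\alpha'_v)$, the term of the arc $(u,v)$ equals $|j_e|$. Hence $|j_e|\le4\nu$, and (3) completes the proof. ∎

Let $\zeta$ be a function on arcs with $|\zeta_e|\le1$. Let $\phi(v)$ be the expected sum of $\zeta$ along the backward walk from $v$. Then $|\phi(v)|\le\Gamma$, and $\phi$ vanishes at the nodes where the walk stops. At all other nodes,
$$\phi(v)=\sum_{e=(u,v)}a_e\big(\phi(u)+\zeta_e\big). \tag{4}$$

**Lemma B.2.** $\ \big|\sum_{t\in R}p_t\phi(t)-\sum_ep_e\zeta_e\big|\le9\Gamma^2\nu$.

**Proof.** By conservation of current, the difference equals $\sum_{e=(u,v)}p_e(\phi(v)-\phi(u)-\zeta_e)$. Replacing $p_e$ by $a_ep_v^{\rm in}$ changes this sum by at most $n\cdot3\nu\cdot3\Gamma$. The new sum is zero, by (4) for live $v$ and because $p_v^{\rm in}=0$ otherwise. ∎

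### B.2 A direction of positive curvature

Fix a live arc $e_0$ with tail $u_0$, and take
$$\zeta_e=1_{e=e_0}-b_{e_0}1_{e\text{ leaves }u_0}. \tag{5}$$
Set $h_t=\phi(t)$ for $t\in R$, and $H=\operatorname{diag}(h_t)$. Also set $\rho=\sum_ep_e\zeta_e=p_{e_0}-b_{e_0}p^{\rm out}_{u_0}$. The two lemmas give
$$|\rho|\le3\nu,\qquad\Big|\sum_tp_th_t\Big|\le12\Gamma^2\nu. \tag{6}$$

**Lemma B.3.** *There is a unit vector $\mathbf n\in\mathbb R^S$ such that, with $\Pi=I-\mathbf n\mathbf n^\top$,*
$$\sum_th_t^2\,|\Pi U_t|^2\le50\,\Gamma^3\nu .$$

**Proof.** *The perturbation.* For $e=(u,v)$ put $\chi_e=\phi(u)+\zeta_e$, and replace $A_e$ by $A_e(1+\epsilon\chi_e)$. The sum of $b_e\zeta_e$ over the arcs leaving any node is zero. Together with (4), this shows that both degrees of each node $v$ are multiplied by $\psi_v=1+\epsilon\phi(v)$. Therefore
$$P_e(\epsilon)=P_e\sqrt{\psi_u/\psi_v}\,\big(1+\epsilon\zeta_e/\psi_{u_0}\big).$$
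Along a walk from a sender to $t$, the square roots telescope to $\psi_t^{-1/2}$. The last factor adds $(\epsilon/\psi_{u_0})\,c$ to column $u_0$ of $zP_0$, where $c_v=z\zeta_{(u_0,v)}P_{(u_0,v)}$ and $|c|\le1$. The Sherman–Morrison formula gives
$$X(\epsilon)=(I+\epsilon H)^{-1/2}(X+\tau E),\qquad \tau=\frac{\epsilon}{1+\epsilon\,(\phi(u_0)-(Gc)_{u_0})},$$
where $E_{ts}=\sqrt\beta\,(Gc)_tG_{u_0s}$. The matrix $E$ has rank at most one. Also $\tau'(0)=1$ and $|\tau''(0)|\le4\Gamma$. By the definition of the current, the derivative of $\Phi$ with respect to $\tau$ alone is $\operatorname{tr}(QEX^\top)=\rho$.

*An upper bound on the curvature.* The logarithmic weights follow the curve $w+\log(1+\epsilon\chi)$, and $|\chi_e|\le2\Gamma$. The second derivative of $\Phi$ along this curve at zero is therefore
$$\chi^\top\nabla^2\Phi\,\chi-\sum_eg_e\chi_e^2\le4\Gamma^3\nu .$$
Let $f(\epsilon)$ be the value of $\Phi$ when $\tau$ is replaced by $\epsilon$. This replacement changes the second derivative by $-\rho\tau''(0)$, so
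$$f''(0)+\rho^2\le4\Gamma^3\nu+12\Gamma\nu+9\nu^2\le25\Gamma^3\nu. \tag{7}$$

*An exact formula for the curvature.* We have
$$2f(\epsilon)=\log\det\big(I+\epsilon H+(X+\epsilon E)(X+\epsilon E)^\top\big)-\log\det(I+\epsilon H).$$
With $V=H+EX^\top+XE^\top$, expansion to second order gives
$$f''(0)=\operatorname{tr}(QEE^\top)-\tfrac12\operatorname{tr}(QVQV)+\tfrac12\operatorname{tr}H^2 .$$
We use $X^\top Q=Q'X^\top$ and $I-X^\top QX=Q'$. Since $E$ has rank at most one, also $\operatorname{tr}\big((QEX^\top)^2\big)=\rho^2$. This yields
$$f''(0)+\rho^2=\operatorname{tr}(QEQ'E^\top)-2\operatorname{tr}(QEQ'X^\top H)+\tfrac12\operatorname{tr}H^2-\tfrac12\operatorname{tr}(QHQH).$$
Because $I=Q+K$, the last two terms sum to $\operatorname{tr}(QHKH)+\frac12\operatorname{tr}(KHKH)$. Completing the square gives
$$f''(0)+\rho^2=\big\|Q^{1/2}(EQ'^{1/2}-HU)\big\|_F^2+\tfrac12\big\|K^{1/2}HU\big\|_F^2. \tag{8}$$

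Choose $\mathbf n$ so that $EQ'^{1/2}\Pi=0$. Multiplication by $\Pi$ on the right does not increase a Frobenius norm. Using $Q+K=I$ again, the right side of (8) is at least $\frac12\|HU\Pi\|_F^2$. Comparison with (7) proves the lemma. ∎

### B.3 Signals that are transmitted almost without loss

Let $\bar T$ be the transmission matrix of the same weights with $z=1$, and put $\Delta=58\Gamma^3\sqrt\nu$.

**Lemma B.4.** *Let $0\preceq Z\preceq I$ and $y_t=\sqrt{U_t^\top ZU_t}$. Then $|y|^2-|\bar T^\top y|^2\le\Delta$.*

**Proof.** Start the backward walk with mass $y_t^2\le p_t$ at each receiver $t$. Let $q_e$ be the total expected mass traversing $e$. Put $q_t=y_t^2$ on $R$, and let $q_u$ be the sum of $q_e$ over the arcs leaving $u$ elsewhere.

Apply Lemma B.2 to the indicator of the arcs that are not live. It shows that mass at most $9\Gamma^2\nu$ fails to reach $S$.

Now fix a live arc $e_0$ and use (5), so that $q_{e_0}-b_{e_0}q_{u_0}=\sum_th_ty_t^2$. The only possible nonzero eigenvalues of $U_tU_t^\top-p_t\mathbf n\mathbf n^\top$ are $\pm|U_t||\Pi U_t|$. Hence
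$$\big|y_t^2-p_t\,\mathbf n^\top Z\mathbf n\big|\le|U_t||\Pi U_t|.$$
By (6), Lemma B.3 and Cauchy–Schwarz,
$$|q_{e_0}-b_{e_0}q_{u_0}|\le12\Gamma^2\nu+\sqrt{\Gamma\cdot50\Gamma^3\nu}\le20\Gamma^2\sqrt\nu. \tag{9}$$

A walk $\omega$ from $s\in S$ to $t\in R$ receives backward mass $\pi(\omega)=y_t^2\prod_{e\in\omega}a_e$. On its arcs $e=(u,v)$ we have $q_e=a_eq_v$. So, when $\pi(\omega)>0$, also $\pi(\omega)=q_s\prod_{e\in\omega}q_e/q_u$. With $x_s=\sqrt{q_s}$, it follows that
$$y_tx_sP(\omega)=\pi(\omega)\prod_{e\in\omega}\sqrt{\frac{b_eq_u}{q_e}}\ \ge\ \pi(\omega)\Big(1-\sum_{e\in\omega}\Big(1-\frac{b_eq_u}{q_e}\Big)_+\Big).$$
Summing over walks and using (9),
$$\langle y,\bar Tx\rangle\ge|y|^2-9\Gamma^2\nu-\sum_{e=(u,v)\text{ live}}(q_e-b_eq_u)_+\ge|y|^2-\Delta/2 .$$
Finally $|x|\le|y|$, so $|\bar T^\top y|^2\ge2\langle y,\bar Tx\rangle-|x|^2\ge|y|^2-\Delta$. ∎

For receivers with $U_t,U_{t'}\ne0$, let $c_{tt'}$ be the cosine of the angle between these vectors, and put
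$$m_{tt'}=(\bar T\bar T^\top)_{tt'}\,|U_t||U_{t'}|\ \ge0.$$

**Lemma B.5.** *We have*
$$0\le\sum_tp_t-\sum_{t,t'}m_{tt'}\le\Delta\qquad\text{and}\qquad\sum_{t,t'}m_{tt'}(1-c_{tt'}^2)\le5\Gamma\Delta .$$

**Proof.** The first claim is Lemma B.4 with $Z=I$, together with $\|\bar T\|\le1$.

For the second, let $\gamma$ be a standard Gaussian vector in $\mathbb R^S$ and put $y_t=|\langle U_t,\gamma\rangle|$. Lemma B.4 with $Z=\gamma\gamma^\top/|\gamma|^2$ gives $|y|^2-|\bar T^\top y|^2\le\Delta|\gamma|^2$. Taking expectations and using the first claim,
$$\sum_{t,t'}m_{tt'}\big(1-k(c_{tt'})\big)\le\Gamma\Delta .$$
Here $k(c)=\mathbb E|\gamma_1\gamma_2|$ for standard Gaussians $\gamma_1,\gamma_2$ with correlation $c$.

The variables $\gamma_1\pm\gamma_2$ are independent, so $\mathbb E|\gamma_1^2-\gamma_2^2|=\frac4\pi\sqrt{1-c^2}$. Since $\mathbb E(|\gamma_1|+|\gamma_2|)^2\le4$, Cauchy–Schwarz gives
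$$1-k(c)=\tfrac12\mathbb E(|\gamma_1|-|\gamma_2|)^2\ge\tfrac18\big(\mathbb E|\gamma_1^2-\gamma_2^2|\big)^2\ge\tfrac15(1-c^2).\qquad∎$$

### B.4 The low-noise limit

Suppose $\Phi_\infty$ is finite. By the rank bound, $\beta^{-\kappa}\det(I+\beta TT^\top)$ is a polynomial in $1/\beta$. Its coefficients are smooth in the $P_e$, and its constant term is $e^{2\Phi_\infty}>0$. Hence the current, the gradient and the Hessian converge as $\beta\to\infty$. The matrix $U$ converges to the polar factor of $T$.

Equation (2), the identity $p_t=|U_t|^2$, conservation of current, and Lemmas B.1, B.2 and B.5 therefore hold for $\beta=\infty$ as well.

## C Structure of the Local Maxima

### C.1 Proof of Theorem 1

Let $\nu=0$. Lemma B.1 gives
$$p_e=b_ep_u^{\rm out}=a_ep_v^{\rm in}\qquad\text{for every arc }e=(u,v). \tag{10}$$
By (10) and conservation, two arcs that share a node carry currents that are both positive, both negative or both zero.

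Let $\mathcal C$ be a component whose block of $T$ is nonzero. By (2) it has a receiver with $p_t=|U_t|^2>0$, so $p$ is positive on all its arcs. Consequently every arc of $\mathcal C$ lies on a walk from $S$ to $R$, and every receiver in $\mathcal C$ has $U_t\neq0$. Writing $p_v$ for the current through $v$, we also get $P_e=p_e/\sqrt{p_up_v}$.

*The block has rank one.* Two receivers reachable from a common node of $\mathcal C$ are reachable from a common sender, so $m_{tt'}>0$. Lemma B.5 then shows that $U_t$ and $U_{t'}$ span the same line. Each node of $\mathcal C$ thus determines one line, and the two ends of an arc determine the same line. By connectedness and (2), all rows of the block are proportional. Write the block as $\sigma yx^\top$, with nonnegative unit vectors $x$ and $y$.

*The component is a channel.* Put $\mu=\beta\sigma^2/(1+\beta\sigma^2)$, or $\mu=1$ if $\beta=\infty$. The derivative of $\Phi$ with respect to $T$ is $\beta QT$, or its limit. On this block it equals $(\mu/\sigma)yx^\top$. If $N_e(\omega)$ counts the uses of $e$ by a walk $\omega$ from $s$ to $t$, then
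$$p_e=\frac\mu\sigma\sum_\omega y_tx_sP(\omega)\,z^{|\omega|}N_e(\omega). \tag{11}$$
In particular $p_s=\mu x_s^2$ and $p_t=\mu y_t^2$. So $q=p/\mu$ makes $\mathcal C$ a channel.

*The gain.* By (10), $P_e=a_e\sqrt{p_v/p_u}$, and therefore
$$y_tx_sP(\omega)=y_t^2\prod_{e\in\omega}a_e .$$
The right side is the law of the backward walk started at $t$ with probability $y_t^2$. It gives positive probability to every sender-to-receiver walk in $\mathcal C$. Under this law,
$$\sigma=\langle y,Tx\rangle=\mathbb E\,z^{|\omega|}.$$
This proves part 1.

For part 2, we compute $\sum_{e\in\mathcal C}p_e$ in two ways. By (11), it is $\mu\,\mathbb E[|\omega|z^{|\omega|}]/\sigma$. By Lemma B.2, applied to the indicator of the arcs of $\mathcal C$, it is $\mu\,\mathbb E|\omega|$. Hence, for two independent walks,
$$\mathbb E\big[(|\omega|-|\omega'|)(z^{|\omega|}-z^{|\omega'|})\big]=0 .$$
When $z<1$, the integrand is negative unless the lengths agree. All walks therefore have one length $\ell$, and $\sigma=z^\ell$. A directed cycle would produce walks of different lengths, so there is none.

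For part 3, finiteness of $\Phi_\infty$ means that $T$ has rank $\kappa$, and each channel contributes one to the rank. If $z=1$, then $\sigma_1=\dots=\sigma_\kappa=1$. By (1), this is optimal for all the objectives. ∎

### C.2 Proof of Theorem 2

We may assume $\nu<1$, since the left side is at most $n$. Here $\bar T=T$ and $\Gamma=n$. Put $\lambda=1+1/\beta$, so that $\|B\|^2\le\lambda$. The quantity to be bounded is
$$\operatorname{tr}\big(K(I-TT^\top)\big)=\sum_tp_t-\sum_{t,t'}m_{tt'}c_{tt'}\le\Delta+\sum_{t,t'}m_{tt'}(1-c_{tt'}).$$

Let $\hat U_t=U_t/|U_t|$. By (2),
$$m_{tt'}=|U_t|^2|U_{t'}|^2\langle B\hat U_t,B\hat U_{t'}\rangle\le\tfrac14\big|B(\hat U_t+\hat U_{t'})\big|^2\le\tfrac\lambda2(1+c_{tt'}).$$
Since $1-c_{tt'}\le2$, it follows that
$$m_{tt'}^2(1-c_{tt'})^2\le\lambda\,m_{tt'}(1-c_{tt'}^2).$$
There are at most $n^2$ pairs. Cauchy–Schwarz and Lemma B.5 now bound the trace by
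$$\Delta+n\sqrt{5\lambda n\Delta}\le\big(58+\sqrt{290}\big)\,n^3\sqrt\lambda\,\nu^{1/4}\le100\,n^3\sqrt\lambda\,\nu^{1/4}.\qquad∎$$

## D Convergence of Perturbed Gradient Ascent

In this appendix $\Phi=\Phi_\infty$. Let $F$ be the sum of the squares of the $\kappa\times\kappa$ minors of $T$. For real $w$, the Cauchy–Binet formula and (1) give $F=\sigma_1^2\cdots\sigma_\kappa^2=e^{2\Phi}$.

### D.1 Analytic tools

If $|\operatorname{Im}w_e|<1$ for all $e$, then $\operatorname{Re}A_e\ge|A_e|/2$. So $P_e$ extends holomorphically to this region, with $|P_e(w)|\le2P_e(\operatorname{Re}w)$. Paths have at most $n$ arcs, which gives $\|T(w)\|\le2^n$. Each minor is therefore bounded by $2^{n^2}$, and $|F|\le2^{3n^2}$.

We use three classical inequalities for a real polynomial $\varphi$ of degree at most $D$.

- **Markov.** On $[-\frac14,\frac14]$ we have $\sup|\varphi'|\le4D^2\sup|\varphi|$.
- **Bernstein.** We have $|\varphi(\mathrm i)|\le(1+\sqrt2)^D\sup_{[-1,1]}|\varphi|$.
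- **Brudnyi & Ganzburg (1973).** For a convex body $\mathcal B\subset\mathbb R^m$ and a measurable subset $\mathcal B'$ of relative volume $\alpha$, we have $\sup_{\mathcal B}|\varphi|\le(4m/\alpha)^D\sup_{\mathcal B'}|\varphi|$.

Apply the second inequality to $s\mapsto\varphi(\operatorname{Re}\zeta+s\operatorname{Im}\zeta)$, and combine it with the third. For $x$ uniform in the real ball of radius $r$ about the origin, in dimension at most $n$, we obtain
$$\mathbb P\Big[\,|\varphi(x)|<(\alpha/12n)^D\sup_{\zeta\text{ complex},\ |\zeta|\le r/2}|\varphi(\zeta)|\,\Big]\le\alpha. \tag{12}$$

### D.2 The initial point

Put $r=(\delta/24n)^2$ and $J=128n^8$.

**Lemma D.1.** *With probability at least $1-\delta/2$, the initial point satisfies $F(w)\ge r^{14J}$.*

**Proof.** Fix $\kappa$ disjoint paths from $S$ to $R$, and let $\iota$ be the indicator vector of their arcs. Let $T'$ be the submatrix of $T$ indexed by their endpoints, in matching order, and put $Z=\det T'$.

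*The minor is large at a distant point.* Take $w=x_0\iota$ with $x_0=\log(8n^3)$. Each path arc then has $P_e\ge1-1/(8n^2)$, so the diagonal entries of $T'$ are at least $1-1/(8n)$. Since $\|T'\|\le1$,
$$\|T'-I\|_F^2\le2\kappa-2\operatorname{tr}T'\le\tfrac14 .$$
Thus $|Z(x_0\iota)|\ge2^{-n}$.

*It is not uniformly tiny near the origin.* The map $x\mapsto\tanh(\pi x/4)$ sends the strip $|\operatorname{Im}x|<1$ conformally onto the unit disc. In this coordinate, $2^{-n^2}Z(x\iota)$ is bounded by one. Its modulus is at least $e^{-2n^2}$ at the point $t_0=\tanh(\pi x_0/4)$, and $\log(1/t_0)\ge(8n^3)^{-2}$.

By Hadamard's three-circles theorem, its maximum modulus on the circle of radius $t\le\frac12$ is at least $t^{2n^2/\log(1/t_0)}\ge t^J$. Take $t=r^2$. The corresponding points satisfy $|x\iota|\le2r^2\sqrt n\le r/2$, so
$$\sup_{|\zeta|\le r/2}|Z(\zeta)|\ge r^{2J}.$$

*It is rarely tiny at a random point.* By Cauchy's estimates, on $|\zeta|\le r$ the function $Z$ differs from its Taylor polynomial of degree $8J$ by at most $2^{n^2}r^{8J}\le r^{7J}$. Apply (12) to that polynomial with $\alpha=\delta/2$. With probability at least $1-\delta/2$,
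$$|Z(w)|\ge r^{4J}(r^{2J}-r^{7J})-r^{7J}\ge r^{7J}.$$
Since $F\ge Z^2$, the lemma follows. ∎

### D.3 Progress in one round

Define, in this order,
$$M=\big\lceil\log(2^{3n^2}r^{-14J})\big\rceil,\qquad\Lambda=M^{20},\qquad\eta=\Lambda^{-3},\qquad\nu_0=(\varepsilon/100n^3)^4,$$
$$Y=\frac{320\Lambda n^2}{\nu_0},\qquad\varrho=\frac{\nu_0}{40\Lambda Y^3},\qquad k_{\max}=\Big\lceil\frac{2Y}{\eta\nu_0}\Big\rceil,\qquad s_0=\frac{\eta\varrho^4}{16\Lambda}.$$
These numbers and their reciprocals are polynomially bounded in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

**Lemma D.2.** *If $r^{14J}\le F(w)<1-\varepsilon$, then one round increases $\Phi$ by at least $s_0$ with probability at least $s_0$.*

**Proof.** We have $\sum_{i\le\kappa}(1-\sigma_i^2)\ge1-F>\varepsilon$, so Theorem 2 gives $\nu\ge\nu_0$. The function $f(\zeta)=F(w+\zeta)/F(w)$ satisfies $f(0)=1$, and $|f|\le e^M$ on the complex unit ball.

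*Case 1: $|f(\zeta_0)|\ge11$ for some complex $\zeta_0$ with $|\zeta_0|\le M^{-5}$.* Expand $f=\sum_kf_k$ into homogeneous polynomials. Some $k\ge1$ has $|f_k(\zeta_0)|\ge10\cdot2^{-k}$. By homogeneity,
$$\sup_{|\zeta|\le1/2}|f_k|\ge10\,(M^5/4)^k .$$
Cauchy's estimate bounds this supremum by $e^M$, so $k\le M$. By (12) on the unit ball and homogeneity, with probability at least $\frac12$,
$$|f_k(\xi)|\ge10\,(M^5/96n)^k\ge10\,(4M^2)^k .$$

Let $\varphi$ be the Taylor polynomial of degree $M$ of $s\mapsto f(s\xi)$. On $[-\frac14,\frac14]$ its error is at most $e^M4^{-M}\le1$. Applying Markov's inequality $k$ times gives $\sup|\varphi|\ge10$. One further application shows that $|\varphi|\ge5$ on an interval of length $1/(8M^2)$.

Since $f\ge0$ at real points, $f(s\xi)\ge4$ with probability at least $1/(8M^2)$. On this event the perturbation alone increases $\Phi$ by at least $\log2$.

*Outside Case 1,* the Schwarz lemma gives $|f-1|\le\frac12$ for $|\zeta|\le M^{-5}/24$. So $\log f$ is holomorphic and bounded by one there. By Cauchy's estimates, the first three derivatives of $\Phi$ have norm at most $\Lambda$ on the real ball of radius $1/\Lambda$ about $w$. Two cases remain.

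*Case 2: $|\nabla\Phi(w)|\ge\varrho^2$.* With probability $4s_0$ we have $|s|\le s_0$. The perturbation then loses at most $\Lambda s_0=\eta\varrho^4/16$, and it leaves a gradient of norm at least $\varrho^2/2$. The first gradient step stays in the ball and gains at least $\eta\varrho^4/8$. The net gain exceeds $s_0$.

*Case 3: $|\nabla\Phi(w)|<\varrho^2$.* Now $\|\nabla\Phi(w)\|_1\le\nu_0/2$, so the top eigenvalue $\lambda$ of $\mathsf H=\nabla^2\Phi(w)$ is at least $\nu_0/2$. With probability at least $\varrho$, both of the following hold:

- $\varrho/2\le|s|\le\varrho$;
- the component of $\xi$ along a fixed top eigenvector has size at least $1/(2n)$.

Assume this event. Put $x_k=w_k-w$ and $\bar x_k=(I+\eta\mathsf H)^kx_0$. Let $k^*$ be the first $k$ with $(1+\eta\lambda)^k\ge Y$. Then $k^*\le k_{\max}$, and $|\bar x_k|\le2Y\varrho$ for $k\le k^*$.

As long as $|x_k|\le3Y\varrho$, which is less than $1/\Lambda$,
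$$|\nabla\Phi(w_k)-\mathsf Hx_k|\le\varrho^2+9\Lambda Y^2\varrho^2\le10\Lambda Y^2\varrho^2 .$$
Since $0\preceq I+\eta\mathsf H\preceq(1+\eta\lambda)I$, induction gives, for all $k\le k^*$,
$$|x_k-\bar x_k|\le\eta\sum_{i<k}(1+\eta\lambda)^i\cdot10\Lambda Y^2\varrho^2\le\frac{4Y}{\nu_0}\cdot10\Lambda Y^2\varrho^2=\varrho .$$
This also maintains the bound $|x_k|\le3Y\varrho$.

The components of $\bar x_k$ along negative eigenvalues do not grow. Hence at $k=k^*$,
$$\bar x_k^\top\mathsf H\bar x_k\ge\lambda Y^2\Big(\frac{\varrho}{4n}\Big)^2-\Lambda\varrho^2\ge9\Lambda Y\varrho^2 .$$
Replacing $\bar x_k$ by $x_k$ costs at most $5\Lambda Y\varrho^2$. Taylor's formula now gives
$$\Phi(w_k)-\Phi(w)\ge2\Lambda Y\varrho^2-3Y\varrho^3-5\Lambda Y^3\varrho^3\ge\varrho^2\ge s_0.\qquad∎$$

### D.4 Proof of Theorem 3

Condition on the event of Lemma D.1. Then $\Phi$ starts above $-M$, never decreases from one round to the next, and never exceeds zero. So at most $M/s_0$ rounds can gain $s_0$ or more.

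While $F<1-\varepsilon$, Lemma D.2 says that each round makes such a gain with conditional probability at least $s_0$. By comparison with a binomial variable and a Chernoff bound,
$$O\big(Ms_0^{-2}+s_0^{-1}\log(2/\delta)\big)$$
rounds reach $F\ge1-\varepsilon$, except with probability $\delta/2$. Later rounds preserve this inequality. ∎
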